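# Bounded Estimation over Finite-State Channels: An Elementary Proof of the Zero-Error Capacity Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an observable, unstable linear system with bounded disturbances, whose measurements are sent without feedback over a finite-state channel with unknown state. Saberi, Farokhi and Nair proved that uniformly bounded estimation errors require the zero-error capacity to be at least the topological entropy of the system, and that strict inequality suffices. We give a short, self-contained proof of both directions. For necessity, a maximal zero-error code among the words used by the encoder yields a covering of the reachable unstable states. For sufficiency, the encoder rounds a prediction error to the integer lattice. Each direction rests on one comparison of volumes. We also recover the estimation conditions for erasure and additive noise channels governed by strongly connected graphs.

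## I. Introduction

A remote estimator in a safety-critical system must stay close to the true state under every admissible disturbance and every admissible pattern of transmission errors. If the plant is unstable, any ambiguity left by the channel is amplified exponentially. The relevant measure of the channel is therefore Shannon's *zero-error capacity* $C_0$ [1]. It must be weighed against the *topological entropy* $h_{lin}$ of the plant, which is the growth rate of volume along the unstable modes.

Matveev and Savkin [2] found this connection for memoryless stochastic channels. Nair [3] obtained a nonstochastic version by developing a theory of *maximin information*. Later work treats eavesdroppers [4], multiple access channels [5], and stabilization with feedback [6].

For finite-state channels, Saberi, Farokhi and Nair [7, Thm. 2] showed that $C_0\ge h_{lin}$ is necessary, and $C_0>h_{lin}$ sufficient, for bounded estimation of an observable, unstable plant with bounded disturbances. Their necessity proof follows [3]. It expresses $C_0$ through maximin information, builds a family of separated boxes in real Jordan coordinates, uses Yamamoto's theorem on singular values to show that the boxes are overlap isolated, and applies a data processing inequality. Their sufficiency proof reduces the problem to the data-rate theorem for noiseless channels [8], which is cited.

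### A. Our contribution

We prove [7, Thm. 2] without any of these tools. From linear algebra we need only that a matrix splits into its unstable part and a remainder, that powers of a matrix of spectral radius below one tend to zero, and that determinants scale volume.

The main simplification in the necessity proof is to choose the code first. Instead of designing initial states whose codewords are distinguishable, we take any largest distinguishable family and observe that it gives a covering. In the sufficiency proof, one count of lattice points handles real, complex, repeated and unit-modulus eigenvalues together. One inductive inequality then bounds the error, even when the size of the disturbances is unknown to both terminals.

The ingredients are classical, and our contribution is their combination into a short proof. That a maximal packing is a covering underlies Gilbert's bound [9] and Bowen's treatment of entropy [10], where the entropy of linear maps is also computed by volume. Volume comparisons and predictive quantizers are standard for noiseless channels [8], [11], as are converses by separated sets [12]. To our recollection, the converse for feedback codes in [6] is also based on volumes. Enlarging a quantizer's range after an overflow is the "zooming out" of Brockett and Liberzon [13]. It is applied to unknown disturbances in [14]–[16], with the more demanding goal of input-to-state stability.

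### B. Paper organization

Section II gives the model and the main theorem. Section III specializes it to erasure and additive noise channels, and Section IV concludes. Appendix A contains the whole proof of the main theorem. Appendix B is needed only for Section III.

### C. Notation

The channel input alphabet $\mathcal X$ has $q\ge2$ symbols, and logarithms are to base $q$. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\mathbf B_l:=\{x:\|x\|\le l\}$. The map $\operatorname{round}(\cdot)$ replaces each coordinate by a nearest integer, with ties rounded up. The segment $x(a),\dots,x(b)$ is written $x(a:b)$ and is stacked as a column when necessary.

## II. State Estimation over Finite-State Channels

We recall the setting of [7], writing its conditional ranges as ordinary sets.

### A. Finite-state uncertain channels

**Definition 1.** A *finite-state uncertain channel* has a finite state set $\mathcal S$, an output alphabet $\mathcal Y$, and a nonempty set $T(x,s)\subseteq\mathcal Y\times\mathcal S$ for each $x\in\mathcal X$ and $s\in\mathcal S$. On input $x$ in state $s$, the output and next state may be any pair in $T(x,s)$, whatever the past. The initial state is arbitrary, and neither terminal observes the state.

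For $\mathbf x\in\mathcal X^n$, let $\mathscr Y(\mathbf x)$ be the nonempty set of output words that $\mathbf x$ can produce from some initial state.

**Definition 2.** A set $\mathcal F\subseteq\mathcal X^n$ is a *zero-error code* if the sets $\mathscr Y(\mathbf x)$, $\mathbf x\in\mathcal F$, are pairwise disjoint. Its *rate* is $\frac1n\log|\mathcal F|$. The *zero-error capacity* $C_0$ is the supremum of these rates over all lengths $n\ge1$ and all such codes.

Because every initial state is allowed for, a zero-error code can be reused in consecutive blocks, and each block is decoded correctly. Concatenation thus gives a zero-error code of the same rate at every multiple of the original length.

### B. State estimation of LTI systems over uncertain channels

The plant is the linear time-invariant (LTI) system

$$
X(t+1)=AX(t)+V(t)\in\mathbb R^{n_x},\qquad Y(t)=CX(t)+W(t)\in\mathbb R^{n_y}. \tag{1}
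$$

A *coder-estimator* chooses the channel input at time $t$ as a function of $t$ and $Y(0:t)$. It forms $\hat X(t+1)$ from the channel outputs up to time $t$, with $\hat X(0)=0$. The assumptions are those of [7]:

- **A1:** $(C,A)$ is observable.
- **A2:** $X(0)$, $V(t)$ and $W(t)$ are bounded, uniformly in time and over realizations.
- **A3:** $X(0)$, $V$, $W$ and the channel's error patterns are mutually unrelated, meaning that they can occur in any combination. Thus, whichever trajectory produces an input word $\mathbf x$, any word in $\mathscr Y(\mathbf x)$ may be received.
- **A4:** The disturbances may vanish identically.
- **A5:** Some eigenvalue of $A$ lies outside the closed unit disc.

A coder-estimator achieves *uniformly bounded errors* if, for any uniformly bounded disturbance ranges, there is $l>0$ such that $\sup\|X(t)-\hat X(t)\|<\infty$. The supremum runs over all times, all $X(0)\in\mathbf B_l$, and all admissible disturbances and channel behaviours.

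With the eigenvalues $\lambda_i$ of $A$ repeated according to multiplicity, put

$$
h_{lin}:=\sum_{|\lambda_i|\ge1}\log|\lambda_i| .
$$

**Theorem 1** ([7, Thm. 2]). *Let system (1) satisfy A1–A5, and let its outputs be coded over a finite-state uncertain channel. If some coder-estimator achieves uniformly bounded errors, then*

$$
C_0\ge h_{lin}.
$$

*Conversely, if $C_0>h_{lin}$, then some coder-estimator achieves uniformly bounded errors.*

*Proof:* See Appendix A.

*Remark 1.* The proof of necessity uses only zero disturbances and one ball of initial states. The proof of sufficiency gives a single coder-estimator that works for every disturbance bound and every $l$. It therefore does not matter whether the designer is told these bounds. The hypothesis $C_0>0$ in [7] is not needed.

## III. State Estimation over Finite-State Erasure and Additive Noise Channels

In the two channel classes studied in [7], the noise $v(t)$ is the sequence of edge labels along a walk in a strongly connected directed graph on $\mathcal S$. Edges leaving the same state have different labels. The *topological entropy of the channel* is $h_{ch}:=\log\lambda$, where $\lambda$ is the spectral radius of the adjacency matrix $\mathcal A$.

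**Definition 3.** A *finite-state erasure channel* has labels in $\{0,1\}$. It outputs $x(t)$ if $v(t)=0$, and a symbol $*\notin\mathcal X$ if $v(t)=1$. Its *maximal ratio* $\tau$ is the largest fraction of edges labelled $1$ on a cycle.

**Definition 4.** A *finite-state additive noise channel* has inputs and labels in $\mathbb Z_q$, and outputs $x(t)+v(t)$ modulo $q$.

**Proposition 1** ([7, Props. 2 and 3]). *Let (1) satisfy A1–A5.*

1. *Over a finite-state erasure channel, uniformly bounded errors are achievable if $h_{lin}+h_{ch}+\tau<1$, and not if $h_{lin}+\tau>1$.*
2. *Over a finite-state additive noise channel, they are achievable if $h_{lin}+2h_{ch}<1$, and not if $h_{lin}+h_{ch}>1$.*

This follows at once from Theorem 1 and the next bounds.

**Theorem 2** ([7, Thms. 4 and 6]). *A finite-state erasure channel satisfies $1-\tau-h_{ch}\le C_0\le1-\tau$. A finite-state additive noise channel satisfies $1-2h_{ch}\le C_0\le1-h_{ch}$.*

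*Proof:* See Appendix B.

*Remark 2.* For three of these four bounds, our proof condenses the counting in [7]. The erasure upper bound is obtained there by computing the feedback capacity through dynamic programming. For $C_0$ it is enough to fix one erasure pattern.

## IV. Conclusion

The zero-error capacity criterion for bounded estimation over finite-state channels was derived from two volume comparisons. A successful estimator covers the reachable unstable states by at most $q^{nC_0}$ cubes of fixed size. In the other direction, any zero-error code of rate above $h_{lin}$, once concatenated, has enough words to describe a rounded prediction error. As in [7], no claim is made about achievability when $C_0=h_{lin}$.

## Appendix A: Proof of Theorem 1 (Bounded Estimation)

Boundedness does not depend on the norm or on the choice of linear coordinates. We may therefore take $A=\operatorname{diag}(A_u,A_s)$, where $A_u\in\mathbb R^{\kappa\times\kappa}$ has the eigenvalues of modulus greater than one and $A_s$, possibly empty, has the rest. Then $\kappa\ge1$ by A5, and $|\det A_u|=q^{h_{lin}}$.

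### 1) Necessity

Take $V=W=0$, as A4 permits. Suppose that the error never exceeds $\phi$ when $X(0)\in\mathbf B_l$. Fix $n\ge1$. For $x\in K:=[-l,l]^\kappa$, let $\mathbf d(x)$ be the word formed by the first $n$ channel inputs when $X(0)=(x,0)$.

Choose as many points $x_1,\dots,x_M\in K$ as possible with the sets $\mathscr Y(\mathbf d(x_i))$ pairwise disjoint. The words $\mathbf d(x_i)$ are then distinct and form a zero-error code, so $M\le q^{nC_0}$.

By maximality, for every $x\in K$ the set $\mathscr Y(\mathbf d(x))$ meets some $\mathscr Y(\mathbf d(x_i))$. By A3, a word in the intersection can be received from either initial state, and it gives the same estimate $\hat X(n)$ in both cases. Hence $\|A_u^nx-A_u^nx_i\|\le2\phi$. So $M$ cubes of side $4\phi$ cover $A_u^nK$, and comparing volumes gives

$$
q^{nh_{lin}}(2l)^\kappa\le q^{nC_0}(4\phi)^\kappa .
$$

Since $n$ is arbitrary, $C_0\ge h_{lin}$.

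### 2) Sufficiency

*The messages.* Take a zero-error code of rate $R>h_{lin}$. Put $G:=\theta\operatorname{diag}(A_u,I)$, with $\theta>1$ so close to one that $|\det G|=\theta^{n_x}q^{h_{lin}}<q^R$. Both

$$
G^{-n}A^n=\theta^{-n}\operatorname{diag}(I,A_s^n)\qquad\text{and}\qquad G^{-n}=\theta^{-n}\operatorname{diag}(A_u^{-n},I)
$$

are $n$-th powers of matrices of spectral radius below one. Fix a multiple $n\ge n_x$ of the code length for which both have norm at most $1/4$, and let

$$
\Lambda:=\{\operatorname{round}(A^nx):x\in\mathbf B_1\}.
$$

The open cubes of side one centred at the points of $\Lambda$ are disjoint, and they lie in $A^n\mathbf B_1+\mathbf B_1\subseteq G^n\mathbf B_{1/2}$. Comparing volumes gives

$$
|\Lambda|\le|\det G|^n<q^{nR}.
$$

The concatenated code of length $n$ has $q^{nR}$ words. So block $k$, consisting of times $kn,\dots,kn+n-1$, can convey without error either an element of $\Lambda$ or one extra message, called *overflow*.

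*The measurements.* By A1, the observability matrix obtained by stacking $C,CA,\dots,CA^{n_x-1}$ has a left inverse $L$. The encoder computes

$$
z_0:=0,\qquad z_k:=A^{n_x}L\,Y(kn-n_x:kn-1)\quad(k\ge1).
$$

For $k\ge1$, the difference $z_k-X(kn)$ is a fixed linear function of the preceding $n_x$ values of $V$ and $W$. By (1) and A2, there is thus a constant $b\ge1$, common to all realizations, such that

$$
\|X(kn+i)-A^iz_k\|\le b/2\qquad(k\ge0,\ 0\le i\le n). \tag{2}
$$

In particular, $\|z_{k+1}-A^nz_k\|\le b$. The scheme below does not use the value of $b$.

*The coder-estimator.* Let $a:=\|A^n\|+1$. Both terminals keep a prediction $p_k$, starting from $p_0=0$, and a range $r_k:=(2a)^{j_k}$, where $j_k$ counts the overflows before block $k$. Write $e_k:=z_k-p_k$. In block $k$:

- If $\|e_k\|\le r_k$, the encoder sends $m_k:=\operatorname{round}(A^ne_k/r_k)\in\Lambda$, and both terminals set $p_{k+1}:=A^np_k+r_km_k$.
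- Otherwise the encoder sends overflow, and both set $p_{k+1}:=A^np_k$.

The estimate is $\hat X(kn+i):=A^ip_k$ for $0\le i<n$. It uses only channel outputs received before time $kn$, and $\hat X(0)=0$.

*The error.* We show by induction that

$$
\|e_k\|\le r_k/2+b\,a^{j_k}. \tag{3}
$$

This holds for $e_0=0$. If block $k$ has no overflow, then $r_{k+1}=r_k$ and

$$
\|e_{k+1}\|\le\|A^ne_k-r_km_k\|+b\le r_{k+1}/2+b.
$$

If it has an overflow, then $j_{k+1}=j_k+1$ and

$$
\|e_{k+1}\|\le(a-1)\big(r_k/2+b\,a^{j_k}\big)+b\le r_{k+1}/2+b\,a^{j_k+1}.
$$

This proves (3).

By (3), an overflow in block $k$ requires $r_k/2<b\,a^{j_k}$, that is, $2^{j_k}<2b$. Hence $2^{j_k}<4b$ for all $k$. So (3) bounds $\|e_k\|$ by a constant depending only on $a$ and $b$. Finally, (2) gives

$$
\|X(kn+i)-\hat X(kn+i)\|\le b/2+\|A^i\|\,\|e_k\|\qquad(0\le i<n),
$$

which is bounded over all times and realizations. ∎

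## Appendix B: Proof of Theorem 2 (Topological Entropy Bounds)

Let $M_n$ be the largest size of a zero-error code of length $n$. By concatenation, $C_0=\limsup_n\frac1n\log M_n$. By maximality, every input word shares a possible output with some word of a largest code.

Let $\mathcal V_n$ be the set of noise words of length $n$, over all initial states. A walk is determined by its initial state and its labels, so each noise word comes from between $1$ and $|\mathcal S|$ walks. The number of walks is the sum of the entries of $\mathcal A^n$. The spectral radius formula $\|\mathcal A^n\|^{1/n}\to\lambda$ therefore gives $\frac1n\log|\mathcal V_n|\to h_{ch}$.

### 1) Erasure channels

Let $E_n$ be the largest number of erasures in a word of $\mathcal V_n$. Deleting cycles from a walk one at a time leaves fewer than $|\mathcal S|$ edges, so $E_n\le\tau n+|\mathcal S|$. Repeating a simple cycle of ratio $\tau$ gives $E_n\ge\tau n-|\mathcal S|$. Thus $E_n/n\to\tau$.

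Two input words share an output exactly when they agree outside the erased positions of some pattern in $\mathcal V_n$. A single pattern with $E_n$ erasures gives $M_n\le q^{n-E_n}$. Maximality gives $q^n\le M_n|\mathcal V_n|q^{E_n}$.

### 2) Additive noise channels

Here $\mathscr Y(\mathbf x)=\mathbf x+\mathcal V_n$. Disjointness of these sets gives $M_n|\mathcal V_n|\le q^n$. By maximality, every input word equals $\mathbf c+\mathbf v-\mathbf v'$ for some codeword $\mathbf c$ and some $\mathbf v,\mathbf v'\in\mathcal V_n$. Hence $q^n\le M_n|\mathcal V_n|^2$.

In both cases, taking logarithms, dividing by $n$ and letting $n\to\infty$ gives the stated bounds. ∎
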